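\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\MSet}[1]{\left\{\!\left\{#1\right\}\!\right\}}

\setlist{leftmargin=*}
\title{Worst-Case Refinement Depth\\on Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing on a simplicial complex keeps a state at every cell, and a complex can have far more cells than vertices. Baris showed that four-channel refinement needs between one half and all of the rounds used by color refinement on the Hasse graph. We ask how large these two numbers can be on $n$ vertices. For every fixed dimension $d\geq2$, the worst-case first distinguishing round is $(1+o(1))\binom nd/(2^d-1)$ for the four-channel rule and asymptotically twice that for the Hasse rule. In dimension two, the values are $n^2/6$ and $n^2/3$. The upper bound follows from a potential function on the cells of codimension one. The matching examples are connected and unlabeled, and they send a hierarchy of parities back and forth along a Gray code. Order $n^d$ is attained already by clique complexes. Without a dimension bound, the clique complexes of two $n$-vertex graphs can need $2^{\Omega(n)}$ rounds, while no pair of complexes needs more than $4n(3/2)^n$.
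\end{abstract}

\section{Introduction}

Simplicial neural networks assign features to the edges, triangles, and higher cells of a complex as well as to its vertices \cite{bodnar2021}. The complex is often built from a graph by filling its cliques. The ability of such a network to separate two inputs is bounded by a color refinement rule, with one round of refinement for each layer.

Two rules are in common use. Hasse refinement lets a cell read its immediate faces and cofaces. Four-channel refinement also lets it read the cells of its own dimension with which it shares a face or a coface \cite{bodnar2021,choi2026}. Baris proved that the two rules eventually make the same distinctions, and that the second is at most twice as fast \cite{baris2026}. The examples attaining the factor two are trees. They need a number of rounds linear in the number of vertices, because information has to cross the tree.

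This comparison leaves the size of the two depths open. How late can the first distinguishing round be for complexes on $n$ vertices? For graphs the answer is about $n$, which is the bound obtained by counting color classes \cite{krebs2015,kiefer2020}. In dimension $d$, counting classes of cells gives $O(n^{d+1})$. Arguments based on distance give no lower bound beyond order $n$, since a connected complex has Hasse diameter $O(n)$.

Our main result answers the question up to a factor $1+o(1)$ in every fixed dimension $d\geq2$. The worst cases for the four-channel and Hasse rules are asymptotic to
\[
 \frac{1}{2^d-1}\binom nd
 \qquad\text{and}\qquad
 \frac{2}{2^d-1}\binom nd .
\]
The constant has a combinatorial explanation. In a long run, almost every new distinction among the $(d-1)$-dimensional cells must be invisible to their faces. The smallest such distinction divides the $2^d$ facets of a cross-polytope by parity. The same cells can be used again at every dyadic scale, which gives the sum $2^{-d}+2^{-2d}+\cdots=1/(2^d-1)$. We show that a single pair of complexes realizes almost all of these distinctions one after another, and that no other pattern does better.

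We then turn to clique complexes and to unbounded dimension. Clique complexes of dimension $d$ can need order $n^d$ rounds, and full clique complexes can need exponentially many. In the other direction, every complex stabilizes within $4n(3/2)^n$ rounds, although it may have nearly $2^n$ cells.

\section{Related Work}

\paragraph{Refinement on face posets.}
The four channels come from the simplicial Weisfeiler--Leman test of Bodnar et al.\ \cite{bodnar2021}, which Choi, Kim, and Yun extended to graded posets \cite{choi2026}. Termination of such rules is usually proved by counting cells or tuples of cells, as in \cite{akbari2026}. The closest work is that of Baris \cite{baris2026}, whose round sandwich we use to pass between the two rules. We know of no earlier lower bound for either rule that is superlinear in the number of vertices.

\paragraph{Iteration numbers on graphs.}
Krebs and Verbitsky constructed pairs of $n$-vertex graphs that color refinement separates only after $n-O(\sqrt n)$ rounds \cite{krebs2015}. Kiefer and McKay found graphs that stabilize after exactly $n-1$ rounds \cite{kiefer2020}. For fixed $k\geq2$, the $k$-dimensional Weisfeiler--Leman algorithm has iteration number $\Theta(n^{k-1})$. The upper bound is due to D\"oring and Neuen \cite{doring2026}, and the lower bounds are due to F\"urer for $k=2$ \cite{furer2001} and to Curticapean, Liu, Neuen, and Seppelt for $k\geq3$ \cite{curticapean2026}. These results do not determine the leading constant, and they do not transfer to face posets. Their upper bound uses updates over all tuples, and their hard pairs need not be distinguished by a rule confined to faces. Table~\ref{tab:comparison} summarizes the bounds.

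\begin{table}[ht]
\centering
\footnotesize
\begin{tabularx}{\textwidth}{@{}p{0.27\textwidth}XX@{}}
\toprule
Result & Rule and input & Rounds on $n$ vertices \\
\midrule
Krebs--Verbitsky \cite{krebs2015}, Kiefer--McKay \cite{kiefer2020}
& Color refinement on graphs.
& $(1+o(1))n$ in the worst case. \\
D\"oring--Neuen \cite{doring2026}, Curticapean et al.\ \cite{curticapean2026}
& Refinement of all $k$-tuples, for fixed $k\geq3$.
& $\Theta(n^{k-1})$ in the worst case. \\
Baris \cite{baris2026}, Theorems~4.1 and~4.3
& Hasse and four-channel refinement.
& Ratio at most two, attained by trees of linear depth. \\
This paper
& The same two rules on simplicial complexes.
& Order $n^d$ with exact leading constants in dimension $d$, and $2^{\Theta(n)}$ overall. \\
\bottomrule
\end{tabularx}
\caption{Refinement depth as a function of the number of vertices.}
\label{tab:comparison}
\end{table}

\paragraph{Parity gadgets, trades, and long paths.}
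Hiding a parity from every proper subset of its variables is the idea of Cai, F\"urer, and Immerman \cite{cai1992}, and gadgets that pass a distinction in only one direction go back to Grohe \cite{grohe1999}. Grohe, Lichter, and Neuen build long sequences of stable colorings by revealing one parity at a time \cite{grohe2023}. Curticapean et al.\ move a parity through tuples of vertices under the control of a counter \cite{curticapean2026}. Our lower bounds build on these ideas. To reach the exact constant, they also reuse one path at many scales. Long paths of simplices arise in the diameter problem for dual graphs, solved for fixed dimension and large $n$ in \cite{glock2026}. A long dual path alone does not delay refinement, since information can bypass it through lower faces. Our upper bounds use trades from design theory. Lemma~\ref{lem:trade} is a form of the classical bound on their size \cite{frankl1983}.

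\section{Background and Mathematical Framework}

\subsection{Two refinement rules and their depth}

A simplicial complex $K$ is a finite collection of nonempty sets, its cells, that contains every nonempty subset of each cell. The rank, or dimension, of $\sigma$ is $|\sigma|-1$. The clique complex of a graph consists of all its nonempty cliques. Let $\B(p)$ and $\C(p)$ be the cells obtained from $p$ by removing and by adding one vertex. The Hasse graph joins $p$ to each cell of $\B(p)\cup\C(p)$.

Both rules start from a coloring $h_0=g_0$ that determines rank. A complex is \emph{unlabeled} if this coloring is the rank itself. For a coloring $c$, the lower and upper channels are the multisets
\begin{align*}
 L_c(p)&=\MSet{(c(q),c(w)):w\in\B(p),\ q\in\C(w),\ q\ne p},\\
 U_c(p)&=\MSet{(c(q),c(w)):w\in\C(p),\ q\in\B(w),\ q\ne p}.
\end{align*}
The Hasse and four-channel updates are
\begin{align*}
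 h_{t+1}(p)&=\bigl(h_t(p),\MSet{h_t(q):q\in\B(p)\cup\C(p)}\bigr),\\
 g_{t+1}(p)&=\bigl(g_t(p),\MSet{g_t(q):q\in\B(p)},
   \MSet{g_t(q):q\in\C(p)},L_{g_t}(p),U_{g_t}(p)\bigr).
\end{align*}
We write $a\preceq b$ when the $a$-color of a cell determines its $b$-color. Two complexes are compared by coloring their disjoint union.

\begin{definition}[Depth]
Let $c\in\{h,g\}$. The stabilization time $T_c(K)$ is the least $t$ for which $c_t$ and $c_{t+1}$ induce the same partition of $K$. The distinguishing round $D_c(K,L)$ is the least $t$ for which $K$ and $L$ have different histograms of $c_t$-colors, and is infinite if there is no such $t$. Let $H_d(n)$ and $G_d(n)$ be the largest finite values of $D_h$ and $D_g$ over pairs of unlabeled complexes with dimension at most $d$ and at most $n$ vertices each.
\end{definition}

The round sandwich \cite[Theorem~4.1]{baris2026} states that $h_{2t}\preceq g_t\preceq h_t$ for all $t$, on every finite graded poset whose initial coloring determines rank. It gives
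\begin{equation}
\label{eq:sandwich}
 D_g(K,L)\leq D_h(K,L)\leq2D_g(K,L),\qquad T_h(K)\leq2T_g(K).
\end{equation}
For the last inequality, put $T=T_g(K)$ and observe that $h_{2T}\preceq g_T\preceq g_{2T+1}\preceq h_{2T+1}$.

\subsection{Balanced splits}

Round $t$ is the passage from $c_{t-1}$ to $c_t$. A class of $c_{t-1}$ \emph{splits} in that round if it contains at least two classes of $c_t$, which we call its parts. For a family $C$ of $k$-element sets and a $(k-1)$-element set $\rho$, let $\deg_C\rho$ be the number of members of $C$ containing $\rho$.

\begin{definition}[Balanced split]
A split of a class $C$ of $k$-element cells is balanced if every part $C'$ satisfies
\[
 \deg_{C'}\rho=\frac{|C'|}{|C|}\deg_C\rho
 \qquad\text{for all $(k-1)$-element sets }\rho.
\]
\end{definition}

For example, dividing the edges of a four-cycle into two perfect matchings is balanced. The vertices learn nothing from this split, since each meets one edge of each kind. Every split of a vertex class is balanced, with $\rho=\emptyset$.

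\subsection{Tracks and wires}
\label{sec:tracks}

The lower bounds lift a long sequence of $d$-element sets to many parallel paths in the Hasse graph. Throughout, $d\geq2$.

\begin{definition}[Track]
A track of length $N\geq1$ on a finite set $X$ is a sequence $a^0,\ldots,a^N$ of $d$-tuples, each with distinct entries from $X$, whose underlying sets $A_0,\ldots,A_N$ are pairwise distinct. Consecutive tuples must differ in exactly one coordinate. The sets $A_i\mathbin\triangle A_{i+1}$ are called move pairs, and no $A_j$ may contain a move pair.
\end{definition}

Fix $\kappa\geq2$, and put $S=\F_2^\kappa$, $s=2^\kappa$, and $Z=S^d$. For $z\in Z$, define subsets of $X\times S$ by
\[
 \omega_{2i}(z)=\{(a^i_1,z_1),\ldots,(a^i_d,z_d)\},\qquad
 \omega_{2i+1}(z)=\omega_{2i}(z)\cup\omega_{2i+2}(z).
\]
The \emph{body} is the $d$-dimensional complex generated by these sets. The sequence $\omega_0(z),\ldots,\omega_{2N}(z)$ is the \emph{wire} of $z$. Body cells on no wire are \emph{side cells}. The \emph{base} of a body cell is its projection to $X$, and the second coordinates of its vertices are its \emph{values}.

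The only move pair contained in $A_i\cup A_{i+1}$ is $A_i\mathbin\triangle A_{i+1}$, since every other pair lies in $A_i$ or in $A_{i+1}$. This has three consequences.
\begin{enumerate}[label=(W\arabic*)]
\item The cells with a given base $F$ are all the maps $F\to S$ that are constant on the move pair in $F$, if there is one.
\item The cells $\omega_v(z)$ are pairwise distinct, and two of them are Hasse neighbors exactly when they are consecutive on one wire.
\item A side cell contained in $\omega_v(z)$ involves only a proper subset of the coordinates $z_1,\ldots,z_d$.
\end{enumerate}
By (W3), a parity involving all $d$ coordinates is invisible to the side cells. It can move through the body only along the wires.

\section{Results and Analysis}

\subsection{Worst-case depth in fixed dimension}

\begin{theorem}[Sharp depth]
\label{thm:main}
For every fixed $d\geq2$, as $n\to\infty$,
\[
 G_d(n)=\frac{1+o(1)}{2^d-1}\binom nd,\qquad
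 H_d(n)=\frac{2+o(1)}{2^d-1}\binom nd.
\]
The same asymptotics hold for the largest stabilization times, and they remain valid when arbitrary cell labels are allowed. One family of connected unlabeled pairs attains both bounds.
\end{theorem}

The state of an anonymous cover-only network after $t$ layers is a function of $h_t$, and that of a four-channel network is a function of $g_t$. The lower bounds therefore apply to such networks at every width, with any permutation-invariant readout. They exceed the Hasse diameter by a factor of order at least $n^{d-1}$.

By \eqref{eq:sandwich}, it suffices to bound the faster rule from above and the slower rule from below. We begin with the upper bound.

\begin{theorem}[Four-channel stabilization]
\label{thm:upper}
Let $d\geq2$, and let $K$ be a labeled complex of dimension at most $d$ on $n$ vertices. Then
\[
 T_g(K)\leq\frac1{2^d-1}\binom nd+O_d\bigl(n^{d-1/2}\bigr).
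\]
\end{theorem}

Cells with fewer than $d$ vertices can split in only $O(n^{d-1})$ rounds. Away from those rounds, every split of $d$-element cells is balanced. We give such a cell the weight $a^{-d}$, where $a$ is the least degree of one of its immediate faces in its color class. The total weight never decreases and never exceeds $\binom nd$. Apart from a negligible number of exceptions, each new class raises it by at least $2^d-1$. Finally, the upper channel ensures that a round creates at least one such class on average.

\subsection{Sharpness through repeated use of a track}

\begin{theorem}[Delay along a track]
\label{thm:delay}
Let $d,\kappa\geq2$ and $s=2^\kappa$. For every track of length $N$ on $X$, there are connected unlabeled $d$-dimensional complexes $K,L$, each with at most $s|X|+O_{d,\kappa}(1)$ vertices, such that
\[
 (2N-1)\,\frac{s^d-1}{2^d-1}<D_h(K,L)<\infty .
\]
\end{theorem}

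We attach a controller of bounded size to the two ends of the wires. It releases a parity at one end, and it releases the next only when the previous one has reached the other end. The first parity involves the leading bits of $z_1,\ldots,z_d$. These bits are then revealed, which divides $Z$ into $2^d$ boxes. Each box supplies a new parity on the second bits, and the process continues for $1+2^d+\cdots+2^{d(\kappa-1)}$ traversals. A Gray code for combinations provides a track of length about $\binom{n/s}d$. Letting $\kappa$ grow then matches Theorem~\ref{thm:upper}.

\subsection{Clique complexes and unbounded dimension}

The higher cells in Theorem~\ref{thm:delay} are chosen freely. Long delays also occur when they are determined by the underlying graph.

\begin{theorem}[Clique complexes]
\label{thm:clique}
Consider unlabeled clique complexes of connected graphs with at most $n$ vertices.
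\begin{enumerate}[label=(\alph*)]
\item For fixed $d\geq2$, the largest finite values of $D_h$ and $D_g$ over such complexes of dimension at most $d$ are $\Theta(n^d)$.
\item Without a dimension bound, they are $\Omega(2^{n/28})$.
\end{enumerate}
\end{theorem}

Part (a) uses a track that winds through a $d$-dimensional grid and can be described by conditions on pairs of coordinates. Part (b) needs only one traversal, but its ends must compute a parity of $d$ bits with $O(d)$ vertices. They do so through partial sums.

\begin{theorem}[A bound for all dimensions]
\label{thm:exponential}
For $c\in\{h,g\}$ and labeled complexes on at most $n$ vertices, every stabilization time and every finite distinguishing round is at most $4n(3/2)^n$.
\end{theorem}

An unbalanced split is accompanied, within one round, by a split one rank lower. Hence a balanced split occurs within $n$ rounds of every split, except near the start. Each part of a balanced split of $k$-element cells has at least $2^{k-1}$ members. There are therefore at most $\sum_k\binom nk2^{1-k}<2(3/2)^n$ balanced splits in the whole run.

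\section{Discussion}

In fixed dimension, the factor two between the two rules persists at the largest possible depth. The reason for that depth changes between graphs and higher dimensions. In our examples every cell lies within distance $O(n)$ of every other, but the short routes pass through faces on which the relevant information averages to zero.

The bounds concern anonymous refinement with unrestricted color sets. Identifiers, random features, and updates on tuples of cells give different models. Incidence labels, such as the restriction maps of a cellular sheaf, may be exposed as in \cite{baris2026} without affecting Theorem~\ref{thm:exponential}, whose proof uses only property (P) below. The results are worst-case statements and say nothing about typical data.

Several questions remain open. We have not determined the base of the exponential in unbounded dimension, or the leading constant for clique complexes. Our examples are also far from manifolds, and the worst case for triangulated spheres may be much smaller.

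\appendix

\section{Technical Setup and Proofs}

\subsection{General facts about refinement}

Both rules have the following property.
\begin{itemize}
\item[(P)] The color $c_{t+1}(p)$ determines $c_t(p)$ and the multisets of $c_t$-colors on $\B(p)$ and on $\C(p)$.
\end{itemize}
A coloring of a graph is \emph{equitable} if the color of a vertex determines the multiset of colors of its neighbors. By induction on length, it then determines the number of walks from that vertex with any prescribed color sequence. The stable Hasse coloring is equitable on the Hasse graph.

\begin{lemma}[Distinction and stabilization]
\label{lem:distinction}
If $D_c(K,L)$ is finite, then $D_c(K,L)\leq T_c(K)+1$.
\end{lemma}

\begin{proof}
Put $T=T_c(K)$, and suppose that the histograms agree at round $T+1$. They then agree at round $T$ as well. In both rounds the disjoint union has as many colors as $K$, so its partition is stable. The histograms therefore agree in every later round.
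\end{proof}

\begin{lemma}[Counting splits]
\label{lem:counting}
Let $\mathcal U$ be a set of cells and let $q>0$. During a run, at most $|\mathcal U|/q$ classes contained in $\mathcal U$ split into parts that all have at least $q$ members.
\end{lemma}

\begin{proof}
The classes contained in $\mathcal U$ with at least $q$ members form a forest under inclusion. Its leaves are disjoint, so there are at most $|\mathcal U|/q$ of them. Each split in question is a node with at least two children, and a forest has no more such nodes than leaves.
\end{proof}

\begin{lemma}[Balance]
\label{lem:balance}
Let $k,t\geq2$, and suppose that no class of $(k-1)$-element cells splits in rounds $t-1$, $t$, or $t+1$. Let $C$ be a $c_{t-1}$-class of $k$-element cells. Then the multiset $\MSet{\deg_C\rho:\rho\in\B(\sigma)}$ is the same for all $\sigma\in C$, and a split of $C$ in round $t$ is balanced.
\end{lemma}

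\begin{proof}
The colorings $c_{t-2},\ldots,c_{t+1}$ induce one partition of the $(k-1)$-element cells. Let $E$ be one of its classes, and let $C'\subseteq C$ be a $c_t$-class. Since $E$ is a $c_{t+1}$-class, (P) makes $\deg_C$ and $\deg_{C'}$ constant on $E$. Since $E$ is a $c_{t-2}$-class, all members of $C$ have the same number $b$ of faces in $E$. This proves the first claim. For $\rho\in E$, double counting gives
\[
 |E|\deg_C\rho=b|C|,\qquad |E|\deg_{C'}\rho=b|C'|,
\]
which is the balance condition. If $\rho$ is not a cell, both degrees vanish.
\end{proof}

\subsection{Proof of the fixed-dimension upper bound}

Fix $K$ as in Theorem~\ref{thm:upper}, and run the four-channel rule. Call a cell \emph{low}, a \emph{ridge}, or \emph{top} according as it has fewer than $d$, exactly $d$, or $d+1$ vertices. Let $e_t$ be the increase in the number of ridge classes in round $t$. Implied constants depend only on $d$.

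A round $t\geq2$ is \emph{regular} if no low class splits in rounds $t-1$, $t$, or $t+1$. There are $O(n^{d-1})$ low cells, so all but $O(n^{d-1})$ rounds are regular.

If $t$ is regular, both $g_{t-1}$ and $g_t$ are equitable on the Hasse graph of the low cells and ridges. For a low cell, this holds because its class does not split in the following round. For a ridge, it holds because the partition of its faces did not change in the preceding round. Counting descending and ascending chains now gives two facts.
\begin{enumerate}[label=(E\arabic*)]
\item All ridges in one $g_{t-1}$-class have the same multiset of vertex colors.
\item If the members of a $g_t$-class of ridges cover one vertex of a vertex class $W$, they cover all of $W$.
\end{enumerate}
A ridge is \emph{rainbow} if its vertices have distinct colors. By (E1), this is a property of its class. A round is \emph{clean} if it is regular and every ridge class that splits in it is rainbow.

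\begin{lemma}[Almost all rounds are clean]
\label{lem:clean}
All but $O(n^{d-1/2})$ rounds are clean.
\end{lemma}

\begin{proof}
Suppose that a ridge class $C$ splits in a regular round and is not rainbow. By (E1), some vertex class $W$ contains at least two vertices of every member of $C$.

If $|W|\geq\sqrt n$, then (E2) shows that each part of $C$ has at least $\sqrt n/d$ members. Lemma~\ref{lem:counting} bounds the number of these splits by $d\binom nd/\sqrt n$.

For the other case, call two vertices close if at some time they lie in a common class of size less than $\sqrt n$. The classes containing a given vertex are nested, so there are at most $n^{3/2}$ close pairs. At most $n^{d-1/2}$ ridges contain a close pair. If $|W|<\sqrt n$, then $C$ consists of such ridges, and Lemma~\ref{lem:counting} with $q=1$ applies.
\end{proof}

\begin{lemma}[Potential bound]
\label{lem:potential}
The sum of $e_t$ over all clean rounds is at most $\binom nd/(2^d-1)$.
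\end{lemma}

\begin{proof}
For a ridge $\sigma$ with $g_t$-class $C$, put $a_t(\sigma)=\min_{\rho\in\B(\sigma)}\deg_C\rho$. This is a positive integer, and it does not increase with $t$. Hence
\[
 \Phi_t=\sum_{\sigma\text{ a ridge}}a_t(\sigma)^{-d}
\]
is nondecreasing term by term and lies between $0$ and $\binom nd$.

Suppose that a ridge class $C$ splits in a clean round $t$, into parts of sizes $p_1|C|,\ldots,p_m|C|$. By Lemma~\ref{lem:balance}, $a_{t-1}$ has a constant value $a$ on $C$, and $a_t$ equals $p_ia$ on the $i$th part. The contribution of $C$ to the potential therefore grows by
\begin{equation}
\label{eq:gain}
 \frac{|C|}{a^d}\left(\sum_{i=1}^mp_i^{1-d}-1\right).
\end{equation}

Since $C$ is rainbow, it can be viewed as a subset of a product $V_1\times\cdots\times V_d$ of distinct vertex classes. Every axis-parallel line that meets $C$ contains at least $a$ of its points. A nonempty set with this property has at least $a^d$ points. Indeed, one line in the last direction exhibits $a$ nonempty slices, and each slice has at least $a^{d-1}$ points by induction.

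Convexity gives $\sum_ip_i^{1-d}\geq m^d$ and $m^d-1\geq(2^d-1)(m-1)$ for $m\geq2$. Thus \eqref{eq:gain} is at least $(2^d-1)(m-1)$. Summing over the classes that split yields $\Phi_t-\Phi_{t-1}\geq(2^d-1)e_t$.
\end{proof}

It remains to account for rounds in which only top classes split.

\begin{lemma}[Rounds without a ridge split]
\label{lem:idle}
Suppose that rounds $t-1,t,t+1$ are clean, $e_{t-1}\leq1$, and $e_t=0$. Then no class splits in round $t+1$.
\end{lemma}

\begin{proof}
First consider any round $u$ with $e_u=0$. The $g_{u-1}$-color of a ridge determines its $g_u$-color, and hence the $g_{u-1}$-colors of its cofaces. For a top cell $\tau$, the lower channel is therefore determined by
\begin{equation}
\label{eq:top}
 \bigl(g_{u-1}(\tau),\MSet{g_{u-1}(\sigma):\sigma\in\B(\tau)}\bigr).
\end{equation}
Since $\tau$ has no cofaces, $g_u(\tau)$ and \eqref{eq:top} determine each other. If also $e_{u-1}=0$, the first entry of \eqref{eq:top} determines the second, and no top class splits in round $u$. In particular, if $e_{t-1}=0$, then nothing splits in round $t$ and the process is stable.

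Now let $e_{t-1}=1$, so that a single ridge class $C$ splits into two parts $C_1,C_2$ in round $t-1$. Let $\mu(\tau)$ be the number of faces of a top cell $\tau$ in $C_1$. The color $g_{t-1}(\tau)$ records the $g_{t-2}$-colors of these and all other immediate faces. By \eqref{eq:top}, the pair $(g_{t-1}(\tau),\mu(\tau))$ thus determines $g_t(\tau)$.

Let $\sigma$ be a rainbow ridge and let $\tau\in\C(\sigma)$. At most one face of $\tau$ other than $\sigma$ belongs to $C$. Otherwise $\tau\setminus\{x\}$ and $\tau\setminus\{y\}$ would lie in $C$ for distinct $x,y\in\sigma$, and (E1) would give $x$ and $y$ the same color. Hence
\[
 \mu(\tau)-\mathbf 1_{C_1}(\sigma)\in\{0,1\}.
\]
Among the cofaces of $\sigma$ with $g_{t-1}$-color $\gamma$, the number for which this difference is $1$ equals the multiplicity of $(\text{color of }C_1,\gamma)$ in $U_{g_{t-1}}(\sigma)$. It follows that $g_t(\sigma)$ determines the multiset of $g_t$-colors on $\C(\sigma)$.

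On ridges and low cells, $g_{t-1}$ and $g_t$ induce the same partition. The $g_t$-color of a top cell therefore determines the $g_t$-colors of its faces, and so $g_t(\sigma)$ also determines $U_{g_t}(\sigma)$. The boundary and lower channels of $\sigma$ involve only ridges and low cells, and are already recorded in $g_t(\sigma)$. Thus no rainbow class splits in round $t+1$.

That round is clean, so $e_{t+1}=0$ and no low class splits. By the first paragraph with $u=t+1$, no top class splits either.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a round $t<T_g(K)$ typical if rounds $t-1,t,t+1$ are clean. By Lemma~\ref{lem:clean}, all but $O(n^{d-1/2})$ of the first $T_g(K)$ rounds are typical. Charge a typical round $t$ to itself if $e_t\geq1$, and to round $t-1$ otherwise. In the second case, Lemma~\ref{lem:idle} gives $e_{t-1}\geq2$, because some class splits in round $t+1$. Each clean round $u$ is therefore charged at most $e_u$ times. Lemma~\ref{lem:potential} completes the proof.
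\end{proof}

\subsection{Proof of the delay theorem}
\label{sec:delay}

For colorings $Q,Q'$ of $K\sqcup L$, say that $Q'$ \emph{anticipates} $Q$ if $Q'(p)$ determines both $Q(p)$ and the multiset of $Q$-colors of the Hasse neighbors of $p$. The definition of the Hasse update shows that in this case
\begin{equation}
\label{eq:anticipate}
 Q\preceq h_r\quad\Longrightarrow\quad Q'\preceq h_{r+1}.
\end{equation}

\paragraph{The schedule.}
For $0\leq\ell\leq\kappa$, an \emph{$\ell$-box} is a subset of $Z$ obtained by prescribing the first $\ell$ bits of each coordinate. We define successively finer partitions $\Pi_0,\ldots,\Pi_R$ of $Z$, beginning with $\Pi_0=\{Z\}$. For $\ell=0,\ldots,\kappa-1$, start from the partition into $\ell$-boxes. Halve these boxes one at a time, according to the sum modulo two of the $(\ell+1)$st bits of $z_1,\ldots,z_d$. Each halving is a \emph{slow step} of level $\ell$. Then pass in one further step to the partition into $(\ell+1)$-boxes. Every step is a proper refinement because $d\geq2$. The number of slow steps is
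\[
 J=\sum_{\ell=0}^{\kappa-1}2^{d\ell}=\frac{s^d-1}{2^d-1}.
\]
If step $j$ is slow of level $\ell$, every class $P$ of $\Pi_{j-1}$ or $\Pi_j$ is an $\ell$-box or one of its parity halves. This gives the following property.
\begin{itemize}
\item[($*$)] For a proper subset $I\subset\{1,\ldots,d\}$ and $y\in S^I$, the number of $z\in P$ with $z_I=y$ depends only on $P$, $I$, and the first $\ell$ bits of the entries of $y$.
\end{itemize}

For $1\leq j\leq R$, choose $\phi_j:Z\to\mathbb Z$ that is constant on the classes of $\Pi_j$, separates those lying in a common class of $\Pi_{j-1}$, and has sum zero on each class of $\Pi_{j-1}$. Each step divides classes into parts of equal size, so any distinct integers with sum zero can be used within a class. Put $\phi_0=\phi_{R+1}=0$ and
\[
 \psi_j=\phi_j+\phi_{j+1}\qquad(0\leq j\leq R).
\]
Fix an integer $M$ larger than every $|\psi_j(z)|$.

\paragraph{The complexes.}
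Start with the body of Section~\ref{sec:tracks}. Refer to positions $0$ and $2N$ of the wires as ends $0$ and $1$. Make the following additions.
\begin{enumerate}
\item For each $z\in Z$, add two \emph{terminals} $w_0(z),w_1(z)$, and the simplices $\omega_0(z)\cup\{w_0(z)\}$ and $\omega_{2N}(z)\cup\{w_1(z)\}$ with all their faces.
\item For $0\leq j\leq R$, add a \emph{control pair} $b_j^+,b_j^-$ at end $e=j\bmod2$. Join $b_j^\epsilon$ to each $w_e(z)$ by $M+\epsilon\psi_j(z)$ paths of length two, all with new midpoints.
\item Add a \emph{test} on the last pair. It consists of two paths $b_R^\epsilon x_1^\epsilon x_2^\epsilon x_3^\epsilon$, one for each sign, and two closing edges. The closing edges are $x_3^\epsilon b_R^\epsilon$ in $K$ and $x_3^\epsilon b_R^{-\epsilon}$ in $L$.
\item Call the following vertex sets \emph{sorts}: the terminals at each end, the singletons $\{b_0^+\}$ and $\{b_0^-\}$, the other control pairs, and the pairs $\{x_i^+,x_i^-\}$. Number the sorts from $1$, and attach $i$ pendant edges to every vertex of the $i$th sort.
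\end{enumerate}
Both complexes are connected and have dimension $d$. The number of added vertices depends only on $d$ and $\kappa$.

\begin{lemma}[Delay]
\label{lem:delay}
The Hasse histograms of $K$ and $L$ agree through round $(2N-1)J$.
\end{lemma}

\begin{proof}
Let step $j$ be slow of level $\ell$, and let $0\leq u\leq2N-1$. Call end $(j-1)\bmod2$ the source. Assign the partition $\Pi_j$ to the source and $\Pi_{j-1}$ to the other end. Define a coloring $Q_{j,u}$ by the same rules in both complexes, with different colors for different kinds of cell.
\begin{itemize}
\item A wire cell $\omega_v(z)$ records $v$ and a class of $z$. The class is taken in $\Pi_j$ if the cell is at most $u$ positions from the source, and in $\Pi_{j-1}$ otherwise.
\item A side cell records its base and the first $\ell$ bits of each value.
\item A cell $\rho\cup\{w_e(z)\}$, where $\rho$ is a body cell or empty, records $e$, the base of $\rho$, and the class of $z$ in the partition assigned to end $e$.
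\item The vertex $b_i^\epsilon$ records $i$, and also records $\epsilon$ if $i<j$. The vertex $x_i^\epsilon$ records only $i$.
\item Every other cell belongs to a connecting path, a test edge, or a pendant edge. It records its place in that piece and the colors of the vertices at which the piece is attached.
\end{itemize}
This coloring determines rank. It has the same histogram on $K$ and $L$, because no sign in the test is recorded. We show that $Q_{j,u+1}$ anticipates $Q_{j,u}$ for $u\leq2N-2$. It clearly refines $Q_{j,u}$, so we examine the neighbors of each kind of cell.

\emph{Side cells.} The faces of a side cell are side cells whose colors it determines. By (W1), it also determines the number of its side cofaces of each color. Its other cofaces are wire cells or contain a terminal. For a fixed wire position or end, (W3) shows that they are indexed by the $z\in Z$ with prescribed values on a proper subset of the coordinates. Their numbers by color are determined by ($*$).

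\emph{Wire cells.} By (W2), the neighbors of $\omega_v(z)$ are side faces, adjacent cells of the same wire, and one cell containing a terminal if $v$ is an end. The class of $z$ recorded by $Q_{j,u}$ determines all their colors, except at distance $u+1$ from the source. There the $\Pi_j$-class of $z$ suffices, and $Q_{j,u+1}$ records it.

\emph{Terminals and control pairs.} The color of $\rho\cup\{w_e(z)\}$ determines the colors of its neighbors within the simplex added for $w_e(z)$. Only the terminal itself has further neighbors. Suppose that $\Pi_m$ is assigned to end $e$. The pairs at this end have indices $i\not\equiv m\pmod2$, and there are two cases.

If $i\leq m-1$, the sign of $b_i^\epsilon$ is recorded. The function $\psi_i$ is constant on the classes of $\Pi_m$. The color of a terminal therefore determines its number of paths to each of $b_i^+$ and $b_i^-$.

If $i\geq m+1$, the sign is not recorded, and every terminal has $2M$ paths to the pair. The function $\psi_i$ has sum zero on each class $P$ of $\Pi_m$. Each of $b_i^+$ and $b_i^-$ therefore has $M|P|$ paths to the terminals indexed by $P$.

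\emph{Remaining incidences.} In both complexes, the two vertices of each pair in the test meet test edges of the same colors. Vertices of one color have the same number of pendant edges. Cells of the last kind determine the colors of their neighbors by definition. This proves that $Q_{j,u+1}$ anticipates $Q_{j,u}$.

Finally, $Q_{1,0}\preceq h_0$, and $Q_{j',0}\preceq Q_{j,2N-1}$ whenever $j'>j$ are slow steps. Apply \eqref{eq:anticipate} $2N-1$ times for each slow step. For the last slow step $j$, we obtain $Q_{j,2N-1}\preceq h_{(2N-1)J}$. Equality of histograms passes to every coarser coloring.
\end{proof}

\begin{lemma}[Eventual distinction]
\label{lem:eventual}
Hasse refinement distinguishes $K$ from $L$.
\end{lemma}

\begin{proof}
Consider the stable coloring of $K\sqcup L$. The color of a vertex determines its number of degree-one neighbors in the underlying graph, and hence its sort, if it has one.

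The wire cells with $d$ vertices have exactly two immediate cofaces. No other $d$-element cell has this property. For a side cell the number is a multiple of $s\geq4$, and for a cell outside the body it is at most one. Consider the Hasse subgraph on the $(d+1)$-element cells and the $d$-element cells with two immediate cofaces. Its vertex set is a union of color classes. In each complex it consists of one path for each $z$, joining the simplex added for $w_0(z)$ to the simplex added for $w_1(z)$. Following walks in this subgraph shows that the colors of $w_0(z)$ and $w_1(z)$ determine each other.

We prove the following statement by induction on $j$, for both complexes together. The color of a terminal $w_e(z)$ determines the $\Pi_j$-class of $z$, and the color of $b_j^\epsilon$ determines $\epsilon$. For $j=0$, the sorts give this.

Assume the statement for some $j<R$. At end $j\bmod2$, the color of a terminal determines its number $M+\psi_j(z)$ of paths to $b_j^+$. It already determines $\phi_j(z)$, so it determines $\phi_{j+1}(z)$ and the $\Pi_{j+1}$-class of $z$. The same then holds at the other end. Consequently, the color of $b_{j+1}^\epsilon$ determines
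\[
 \sum_{z\in Z}\bigl(M+\epsilon\psi_{j+1}(z)\bigr)\phi_{j+1}(z)
 =\epsilon\sum_{z\in Z}\phi_{j+1}(z)^2 .
\]
Here we used that $\phi_{j+1}$ is orthogonal to the constants and to $\phi_{j+2}$. Since $\phi_{j+1}\ne0$, the sum determines $\epsilon$.

The case $j=R$ shows that the sign of $b_R^\epsilon$ is determined by its color. The same follows successively for $x_1^\epsilon$, $x_2^\epsilon$, and $x_3^\epsilon$. A closing edge joins equal signs in $K$ and opposite signs in $L$. The colors of the closing edges of $K$ therefore do not occur in $L$.
\end{proof}

Lemmas~\ref{lem:delay} and~\ref{lem:eventual} prove Theorem~\ref{thm:delay}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper}, Lemma~\ref{lem:distinction}, and \eqref{eq:sandwich}.

For the lower bounds we use Chase's near-perfect Gray code \cite{chase1989}; see also \cite[Section~7.2.1.3]{knuth2011}. For $m>d$, it lists each sequence $1\leq r_1<\cdots<r_d\leq m$ exactly once, so that every step changes a single entry by at most two. Put $a_\nu=r_\nu+2\nu$. Entries of one tuple now differ by at least three, while the elements of a move pair differ by at most two. This is a track of length $\binom md-1$ on $\{1,\ldots,m+2d\}$.

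Fix $\kappa$, and choose $m=n/s-O_{d,\kappa}(1)$ so that the complexes of Theorem~\ref{thm:delay} have at most $n$ vertices. Then
\[
 H_d(n)\geq(2-o(1))\,\frac{1-s^{-d}}{2^d-1}\binom nd .
\]
Since $\kappa$ is arbitrary, this is the required bound for $H_d(n)$. The same pairs give the bound for $G_d(n)$ by \eqref{eq:sandwich}, and the bounds for the stabilization times by Lemma~\ref{lem:distinction}.
\end{proof}

\subsection{Proof of the clique-complex bounds}

\begin{lemma}[A grid track]
\label{lem:grid}
For $q\geq1$, there is a track of length $2(q+1)^d-2$ on $X=\{1,\ldots,d\}\times\{0,\ldots,2q\}$ whose body is a clique complex. The $\nu$th entry of each of its tuples lies in $\{\nu\}\times\{0,\ldots,2q\}$.
\end{lemma}

\begin{proof}
Define paths $\Gamma_\nu$ in $\{0,\ldots,2q\}^\nu$ recursively, with $\Gamma_0$ a single point. The path $\Gamma_\nu$ traverses $\Gamma_{\nu-1}$ alternately forward and backward, with last coordinate $0,2,\ldots,2q$. Between two traversals, it raises the last coordinate by two unit steps. By induction, $\Gamma_\nu$ has $2(q+1)^\nu-1$ points, and its endpoints have only even entries.

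The points of $\Gamma_d$ are of two kinds. All tuples with even entries occur. In addition, for each $\nu$ and odd $r$, there is an endpoint $\pi(\nu,r)$ of $\Gamma_{\nu-1}$ such that all tuples
\[
 \bigl(\pi(\nu,r),\,r,\,r_{\nu+1},\ldots,r_d\bigr),\qquad r_{\nu+1},\ldots,r_d\text{ even},
\]
occur. The two neighbors of such a tuple on the path are obtained by replacing $r$ with $r\pm1$, and every step of the path has this form. Tagging each entry with its index gives a track, because a move pair consists of two elements with the same index.

Let $F\subseteq X$ be a set in which every pair is the base of an edge. We claim that $F$ lies in some $A_i\cup A_{i+1}$. Each such union contains exactly one odd element, so $F$ contains at most one. Two elements of $F$ with the same index form a move pair, and one of them is odd. If $F$ has no odd element, it therefore extends to a tuple with even entries. Otherwise let $(\nu,r)$ be its odd element. The elements of smaller index agree with $\pi(\nu,r)$. Those of larger index are even, with at most one for each index. At most one further element has index $\nu$, and it is $(\nu,r-1)$ or $(\nu,r+1)$. This proves the claim.

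A clique in the graph of the body projects injectively onto such a set $F$, and it has equal values on a move pair. By (W1), it is a cell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}(a)]
Apply the construction of Section~\ref{sec:delay} to the grid track, with $\kappa=2$. The neighbors of a terminal in the body form one cell. The connecting paths, the test, and the pendant edges lie in no triangle of the underlying graph. Hence $K$ and $L$ are clique complexes. They have $8dq+O_d(1)$ vertices, and their distinguishing rounds are finite and $\Omega(q^d)$. Theorem~\ref{thm:main} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}(b)]
Take the grid track with $q=1$ and $\kappa=2$. Its body has $12d$ vertices, and $N=2^{d+1}-2$. For $z\in Z$, let $\chi_\nu(z)\in\F_2$ be the sum of the first bits of $z_1,\ldots,z_\nu$, with $\chi_0=0$. Put $Z_0=\ker\chi_d$.

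At each end $e$, with base $A\in\{A_0,A_N\}$, add vertices $y_\nu^{\alpha\beta}$ for $1\leq\nu\leq d$ and $\alpha,\beta\in\F_2$, where $\alpha=0$ if $\nu=1$. Add also a pair $b_e^0,b_e^1$. The new edges at this end are as follows.
\begin{itemize}
\item Join $y_\nu^{\alpha\beta}$ to all body vertices over $A$ of index different from $\nu$, and to those of index $\nu$ whose value has first bit $\alpha+\beta$.
\item Join $y_\nu^{\alpha\beta}$ to $y_{\nu'}^{\alpha'\beta'}$ if $\nu'\geq\nu+2$, or if $\nu'=\nu+1$ and $\alpha'=\beta$.
\item Join $y_d^{\alpha\beta}$ to $b_e^\beta$.
\end{itemize}
Attach the test of Section~\ref{sec:delay} to the pair $b_1^0,b_1^1$, reading the superscripts as signs. Mark sorts by pendant edges as before. The first sort consists of all $y$-vertices. The others are $\{b_0^0\}$, $\{b_0^1\}$, and the four pairs in the test. Let $K$ and $L$ be the clique complexes of the two resulting graphs. They are connected and have $28d+O(1)$ vertices. By Lemma~\ref{lem:grid}, their cells on the body vertices are exactly the body cells.

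We first show that the complexes are distinguished. The stable coloring recognizes the sorts, and hence the body cells. It also recognizes the wire cells: these are the body cells with $d+1$ vertices, and those with $d$ vertices and at most two immediate cofaces in the body. A cell with $2d$ vertices lies at one end. It consists of $\omega_0(z)$ or $\omega_{2N}(z)$ and the vertices $y_\nu^{\alpha\beta}$ with $(\alpha,\beta)=(\chi_{\nu-1}(z),\chi_\nu(z))$, and there is one such cell for each end and each $z$.

Consider Hasse walks that start at $b_1^\beta$, cross an edge to a $y$-vertex, ascend to a cell with $2d$ vertices, and descend to a wire cell. They then follow wire cells, ascend to a cell with $2d$ vertices, descend to a $y$-vertex, and cross an edge to $b_0^0$. Such a walk uses a single wire $z$, with $\chi_d(z)=\beta$ and $\chi_d(z)=0$. It therefore exists exactly when $\beta=0$. The stable color of $b_1^\beta$ thus determines $\beta$, and the test separates $K$ from $L$ as in Lemma~\ref{lem:eventual}.

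For the delay, let $z\in Z$ act by adding $z_\nu$ to the values of index $\nu$, adding $(\chi_{\nu-1}(z),\chi_\nu(z))$ to the superscripts of $y_\nu$, and adding $\chi_d(z)$ to the superscripts of all pairs. Pendant edges move with their vertices. In both complexes, $Z_0$ acts by automorphisms. The whole group $Z$ acts on the subcomplex obtained by deleting the vertices added at end $0$, including their leaves.

For $0\leq u\leq2N-1$, define $Q_u$ as follows. A cell is colored by its $Z_0$-orbit if it contains a vertex added at end $0$, or if it equals $\omega_v(z)$ with $v\leq u$. Every other cell is colored by its $Z$-orbit. We use the same colors in $K$ and $L$, with one color for all closing edges. The histograms agree, and corresponding cells have the same multisets of neighbor colors.

Since $Q_u$ is $Z_0$-invariant, these multisets are constant on $Z_0$-orbits. By (W3), a side cell is fixed by an element outside $Z_0$, so its $Z$-orbit is a $Z_0$-orbit. The remaining cells colored by $Z$-orbits are the wire cells with $v>u$ and the cells containing a vertex added at end $1$. Apart from the wire cells with $v=u+1$, all their neighbors are also colored by $Z$-orbits, so their neighbor multisets are constant on $Z$-orbits. Hence $Q_{u+1}$ anticipates $Q_u$ for $u\leq2N-2$.

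By \eqref{eq:anticipate}, $Q_{2N-1}\preceq h_{2N-1}$. Thus $D_h(K,L)\geq2N$, and $D_g(K,L)\geq N$ by \eqref{eq:sandwich}. Taking $d=n/28-O(1)$ proves the claim.
\end{proof}

\subsection{Proof of the bound for all dimensions}

\begin{lemma}[Size of a balanced part]
\label{lem:trade}
Every part of a balanced split of $k$-element cells has at least $2^{k-1}$ members.
\end{lemma}

\begin{proof}
Let $C'$ be a part of $C$. Regard $f=\mathbf 1_{C'}-\frac{|C'|}{|C|}\mathbf 1_C$ as a function on $\{0,1\}^n$. It is positive exactly on $C'$. By balance, it has sum zero over the supersets of each $(k-1)$-element set. Adding these equations gives the same conclusion for smaller sets. Hence $f$ is orthogonal to all polynomials of degree less than $k$.

We show by induction on $k$ that every nonzero function with this orthogonality is positive at $2^{k-1}$ or more points. It has sum zero, so it takes both signs, which settles $k=1$. For $k\geq2$, choose a coordinate in which two points of its support differ. Its restrictions to the two corresponding half-cubes are nonzero and orthogonal to all polynomials of degree less than $k-1$. Each is positive at $2^{k-2}$ or more points.
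\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponential}]
Call a round an anchor if it is round $1$ or contains a balanced split. By Lemmas~\ref{lem:counting} and~\ref{lem:trade}, the number of anchors is at most
\[
 1+\sum_{k=1}^n\binom nk2^{1-k}=2(3/2)^n-1 .
\]
Suppose that a class of $k$-element cells splits in a round $t$ that is not an anchor. Then $k,t\geq2$. By Lemma~\ref{lem:balance}, a class of $(k-1)$-element cells splits in round $t-1$, $t$, or $t+1$. Repeating this argument reaches an anchor in at most $n-1$ steps. Every round containing a split is therefore within distance $n-1$ of an anchor, and
\[
 T_c(K)\leq(2n-1)\bigl(2(3/2)^n-1\bigr)\leq4n(3/2)^n-1 .
\]
Lemma~\ref{lem:distinction} gives the bound on the distinguishing round.
\end{proof}

\end{document}
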